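# Exact Secure Multi-Layer Network Design on an Existing Network under Bounded Attack Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who secures a multi-layer network against link attacks can buy non-protected links or more expensive protected ones. Chen, Touati and Zhu found the optimal choice for two layers built from scratch, in a range of parameters. We consider an arbitrary existing network in which every node has its own security level, at most $k$. New links come in several indivisible strengths, their prices depend on $q$ device types, nodes may have installation costs and port limits, and parallel links are allowed. We prove that for all fixed $k$ and $q$ an exactly optimal design can be computed in polynomial time. The degree of the polynomial is very large. The proof rests on a splitting-off theorem for indivisible links and a converse to it. The problem becomes NP-hard if $k$ or $q$ is unbounded, or if the security levels are replaced by arbitrary pairwise requirements.

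**Index Terms:** Optimal design, multi-layer networks, protected links, connectivity augmentation, splitting-off.

## I. Introduction

Mission-critical Internet of Things (IoT) networks combine devices of very different importance, and an adversary can jam the links between them. A designer may respond by adding redundant links or by paying for links that cannot be jammed. Chen, Touati and Zhu [1] studied this trade-off for two layers with different security levels. In the regimes they solve, the protected links are absent, span the more critical layer, or span the whole network.

Their analysis starts from an empty network with uniform prices. They point to more layers, layer-dependent prices and unavailable links as further issues. Moreover, a designer usually has to upgrade a network that is already deployed, and the three regimes then no longer describe the optimum (Section IV-A).

Upgrading with non-protected links alone is a classical problem. One attaches the new link ends to an auxiliary node and pairs them up by splitting-off. This fails for a protected link. It can be modelled as many parallel edges, but these must all join the same two nodes, and splitting-off scatters them.

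The contributions of this paper are the following.

1. We prove a splitting-off theorem for indivisible links. It preserves all local connectivities up to $k$ when the auxiliary node has many links, its removal leaves the network connected, and a local cut condition holds (Proposition 2).
2. We prove a converse (Proposition 1). Together, the two results show that an optimal design is described, without any loss in cost, by a tree and a bounded number of auxiliary nodes.
3. We obtain an exact polynomial-time algorithm for every fixed maximum level $k$ and number of device types $q$, when parallel links are allowed (Theorem 1).
4. We show that in this model neither the bound on $k$, nor the bound on $q$, nor the layered form of the requirements can be dropped unless P = NP (Proposition 7).

### A. Related Work

Single-layer design and defense was studied by Dziubiński and Goyal [2] and by Bravard, Charroin and Touati [3]. Like [1], these works build the network from scratch and use Harary graphs [4].

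The closest exact results for an existing network concern links of unit strength. Watanabe and Nakamura [5] solved the case of a uniform requirement. Frank [6] used Mader's splitting-off theorem [7] to handle pairwise requirements, degree bounds and node costs. Our auxiliary nodes come from this method. Partition constraints were treated in [8], and the exclusion of parallel links for fixed $k$ in [9]. Source location, in which all new links are protected and end at one node, was solved for demands at most 3 in [10].

Protected links also appear in flexible graph connectivity [11]. There the link prices are arbitrary and the results are approximations; see [12], [13] for recent ones. Korhonen and Thorup [14] give exact augmentation algorithms for arbitrary sets of available links, but their running time is exponential in the number of new links. That number is unrestricted here. We know of no earlier exact polynomial-time algorithm for upgrading an arbitrary network with both protected and non-protected links, even with one layer, uniform prices and general fixed $k$.

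### B. Organization of the Paper

Section II states the problem and the known tools. Section III proves a lower bound, shows that it is attained, and computes it. Section IV gives an example and the hardness results, and Section V concludes.

## II. Multi-Layer Network Design Formulation

A *network* $H$ is a multigraph in which every link has a positive integer *strength*, the effort needed to remove it. Let $d_H(X)$ be the total strength of the links leaving a node set $X$. Let $\lambda_H(x,y)$ be the least $d_H(X)$ with $x\in X$ and $y\notin X$, and put $\lambda_H(x,x)=\infty$.

Fix positive integers $k$ and $q$. An instance consists of:

- an existing network $G$ on a set $V$ of $n$ nodes;
- a level $r(v)\in\{0,\dots,k\}$ and a type in $\{1,\dots,q\}$ for every node $v$;
- a price $\pi(c,i,j)=\pi(c,j,i)$ for a new link of strength $c\in\{1,\dots,k\}$ between types $i$ and $j$;
- for every node $v$, a nondecreasing cost $w_v$, computable in polynomial time, which is a function of the numbers of new link ends of each strength at $v$;
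- optionally, an upper bound on the number of new links of each strength.

Prices and costs are nonnegative rationals or $\infty$. Infinite values express unavailable links and port limits. A *design* is a multiset $F$ of new links, and its cost is the sum of its link prices and all node costs. It is *resistant* if

$$\lambda_{G+F}(u,v)\ge\min\{r(u),r(v)\}\qquad\text{for all }u,v\in V.$$

The designer seeks a cheapest resistant design within the upper bounds. Fix a node $\rho$ of maximum level, the *root*. Since $\lambda(u,v)\ge\min\{\lambda(u,\rho),\lambda(v,\rho)\}$, resistance is equivalent to $\lambda_{G+F}(v,\rho)\ge r(v)$ for all $v$.

***Remark:*** The setting of [1] has $G$ empty and $r=k_i+1$ on layer $i$. Non-protected links have strength 1 and protected links have strength $k=k_2+1$. As in [5], [6], and unlike [1], we allow parallel links. The lower bound in [1] is a degree count that remains valid with parallel links, so the two models have the same optimum in the regimes solved there. We tolerate loops in intermediate steps, since deleting them does no harm.

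We use four known results.

**Fact 1** [15]. *Every network with root $\rho$ contains $k$ trees directed toward $\rho$ such that each node $x$ lies in at least $\min\{k,\lambda(x,\rho)\}$ of them, and each link of strength $c$ is used by at most $c$ of them in each direction.*

This is the packing theorem of Bang-Jensen, Frank and Jackson for Eulerian digraphs, applied to the bidirected network. New links that lie in no tree can be deleted, so some optimal design has at most $kn$ links.

**Fact 2** (important cuts; [16], [17, Sec. 8.2]). *Let $x\ne s$ be nodes and $p$ an integer. Among the sets $X$ with $x\in X$, $s\notin X$ and $d(X)\le p$, one can choose at most $4^p$ so that every connected such set lies in a chosen one.*

**Fact 3** (local lemma for matchings [18]). *Take a uniformly random perfect matching between two $N$-sets, and events $E$, each stating that it contains a given partial matching. Suppose that numbers $x_E\in[0,1)$ satisfy $\Pr[E]\le x_E\prod(1-x_{E'})$, where $E'$ runs over the other events whose partial matchings share an element with that of $E$. Then, with probability at least $\prod_E(1-x_E)$, no event occurs.*

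**Fact 4** (Gomory and Hu [19]). *For every connected network one can compute in polynomial time a tree on its nodes such that deleting any tree edge $zt$ splits the nodes into a minimum $z$–$t$ cut.*

## III. Analytical Results and Optimal Network Design

### A. A Lower Bound Through Hubs

Give every new link a left end and a right end. Its *sort* is $(c,i,j)$, where $c$ is its strength and $i,j$ are the types of these ends. Re-pairing the left and right ends of links of one sort does not change the cost.

A *hub* of sort $(c,i,j)$, size $N$ and weights $a,b\in\{0,\dots,c\}$ is an auxiliary node. It has $N$ *left spokes* of strength $a$ to nodes of type $i$ and $N$ *right spokes* of strength $b$ to nodes of type $j$. Spokes of strength zero only mark positions. A hub stands for $N$ links of its sort whose pairing is undecided, and it is charged as such.

The weights say what a link offers to each end. For example, let $k=10$, and let a protected link join two nodes whose other links have total strengths 3 and 7. It offers 7 to the first node and 3 to the second.

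Let $N_0=N_0(k)$ be the constant of Proposition 2 below. A hub is *small* if $N=1$ and $a=b=c$, and we give it level 0. It is just a subdivided link. A hub is *large* if $N\ge N_0$ and $1\le a+b\le k$, and we give it level $a+b$. We take $N_0\ge2$.

**Definition 1.** A *blueprint* consists of:

- a union $U$ of components of $G$ that contains $\rho$ and all nodes of positive level;
- a *backbone* $T$ of new links that forms a tree on these components;
- small and large hubs whose spokes end in $U$.

It is *feasible* if, in the resulting network, $\lambda(v,\rho)\ge r(v)$ for all $v\in U$, and $\lambda(x,\rho)$ is at least the level of a hub whenever $x$ is that hub or the end of one of its spokes.

**Proposition 1 (Pinching).** *There is $N_1=N_1(k)$ with the following property. Let $H$ be a network with root $\rho$. Let $L$ be a set of at least $N_1$ links of one sort, of strength $c$, such that $H-L$ is connected. Then one of the following operations gives a network $H'$ with $\lambda_{H'}(x,\rho)\ge\min\{k,\lambda_H(x,\rho)\}$ for every node $x$ of $H$:*

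*(i) deleting a link of $L$;*

*(ii) re-pairing some links of $L$ and replacing others by a large hub $s$.*

*In case (ii), $\lambda_{H'}(x,\rho)$ is also at least the level of $s$ when $x$ is $s$ or the end of one of its spokes.*

*Proof.* Take the trees of Fact 1. If a link of $L$ lies in none of them, delete it. Assume from now on that there is no such link.

*Step 1: A homogeneous set of links.* Put $m=N_0+60k$. Each tree uses a given link from left to right, from right to left, or not at all. Of two links in a tree, either one lies on the path from the other to $\rho$, or neither does.

By the pigeonhole principle and Ramsey's theorem, for large $N_1$ there are links $e_1,\dots,e_m\in L$ such that every tree either avoids all of them or uses all of them in the same direction. In the second case we call the tree *active*, and we may further assume that it is of one of two kinds:

- *flat*: no $e_t$ lies on the path from another one to $\rho$;
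- *linear*: all $e_t$ lie on one directed path, in increasing or in decreasing order.

Let $a$ active trees use these links from left to right, and $b$ from right to left. Then $a,b\le c$ and $1\le a+b\le k$. By symmetry, assume $a\ge1$.

Cut each $e_t$ into a left *port* $u_t$ and a right port $v_t$. The $2m$ ports are distinct objects, even if some sit at the same node. For an active tree, the ports on one side are *sending* and those on the other side are *receiving*. Write $x\rightsquigarrow y$ if the tree leads from $x$ to $y$ without using a cut link.

In a flat tree, every receiving port leads to $\rho$. In a linear tree, one receiving port, the *exit*, leads to $\rho$. Each other receiving port leads to a sending port, and we call such a pair a *segment*. There are four cases.

| Direction | Order toward $\rho$ | Exit | Segment containing $u_t$ |
|---|---|---|---|
| left to right | increasing | $v_m$ | $v_{t-1}\rightsquigarrow u_t$ |
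| right to left | decreasing | $u_1$ | $u_t\rightsquigarrow v_{t-1}$ |
| left to right | decreasing | $v_1$ | $v_{t+1}\rightsquigarrow u_t$ |
| right to left | increasing | $u_m$ | $u_t\rightsquigarrow v_{t+1}$ |

*Step 2: The new network.* The $10k$ ports $u_5,u_{10},\dots,u_{50k}$ can be joined in pairs by $5k$ edge-disjoint paths in $H-L$. To see this, take a pairing of least total length in a spanning tree. *Mark* one port of each pair, and divide the marked ports into five groups of size $k$.

For each $u_t$ in the first group, restore $e_t$. Assign the other four groups to the four lines of the table. For each line, take the $k$ segments that contain the ports of its group and string them in a *row*. That is, link the exit to the opposite-side port of the first segment, link the remaining port of that segment to the opposite-side port of the second, and so on.

This creates $5k$ links of strength $c$ in all. Attach the remaining ports to a new hub $s$ with weights $a,b$. Its size is $m-5k\ge N_0$. Call the result $H'$.

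*Step 3: The trees in $H'$.* In every active tree, replace the arc at each sending port by the link or spoke now attached to that port. Strengths are respected. Every node of the tree other than $\rho$ still has exactly one outgoing arc, and that arc ends in the tree or at $s$.

No directed cycle arises. For a flat tree this holds because every receiving port leads to $\rho$. In a linear tree, a cycle would alternate between the $5k$ links and segments whose two ports are both linked. The linked left ports are $u_1$, $u_m$ and the marked ports. The ports $v_2$ and $v_{m-1}$ are not linked. For a marked $u_t$, the port $v_{t\pm1}$ is linked only if $\{u_t,v_{t\pm1}\}$ was strung. Hence the cycle would lie within a row, which is a path.

Thus every node of a tree reaches $\rho$ or $s$. Moreover, for each active tree, all ports of some group reach $\rho$. This is the first group if the tree is flat, and the group of its own line if it is linear.

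*Step 4: Cuts.* Let $\rho\notin X$ and $d_{H'}(X)<k$. If $s\notin X$, every tree that meets $X$ has an arc leaving $X$.

Now let $s\in X$. Each group is joined to $s$ by $k$ edge-disjoint paths, which run through the unmarked partners and their left spokes. So $X$ contains a port of each group, and every active tree has an arc leaving $X$. So does every inactive tree that meets $X$.

In both cases, $d_{H'}(X)$ is at least the number of trees containing any given node of $X-s$. It is at least $a+b$ if $X$ contains $s$ or a port, since every port lies in all active trees. ∎

**Corollary 1 (Lower bound).** *Put $\beta=kq^2\,(N_1+(k+1)^2)$. For every resistant design there is a feasible blueprint with at most $\beta$ hubs, no greater cost, and no more links of any strength.*

*Proof.* Let $U$ be the component of $\rho$ in $G+F$, and discard the new links outside it. Choose a backbone $T\subseteq F$.

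While some sort has at least $N_1$ new links outside $T$, apply Proposition 1 to them, treating earlier hubs as ordinary nodes. The backbone provides the connectivity hypothesis. All earlier requirements survive because they are at most $k$. Each step reduces the number of links not yet absorbed into hubs, so the process ends.

Next, identify large hubs of the same sort and weights. Identifying nodes cannot decrease connectivity. Finally, turn each remaining new link outside $T$ into a small hub. ∎

### B. Networks Attaining the Lower Bound

**Proposition 2 (Splitting off indivisible links).** *There is $N_0=N_0(k)$ with the following property. Let $s$ be a hub of size $N\ge N_0$ in a network $H$, with weights $a,b\le c$ and $1\le a+b\le k$. Suppose that $H-s$ is connected and that $\lambda_H(x,s)\ge a+b$ for every end $x$ of a spoke of $s$. Then the left ends can be matched with the right ends so that replacing $s$ by the corresponding $N$ links of strength $c$ gives a network $H'$ with*

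$$\lambda_{H'}(x,y)\ge\min\{k,\lambda_H(x,y)\}\qquad\text{for all }x,y\ne s.$$

*Proof.* Put $J=H-s$ and $M=20k$. Regard the $2N$ spoke ends as distinct ports, and match them uniformly at random. Throughout, $N$ is large in terms of $k$.

*Step 1: No short cycles.* Call two distinct ports *close* if they lie in a set $X$ that is connected in $J$, has $d_J(X)<k$, and contains fewer than $M$ ports. If all spokes are given strength 1, such a set has cut value below $k+M$. By Fact 2, every port is close to at most $\Delta=(k+M)4^{k+M}$ others.

A *short cycle* is a set of $t\le k$ matched pairs $p_1p_1',\dots,p_tp_t'$ in which $p_i'$ is close to $p_{i+1}$ for every $i$, with indices modulo $t$. The probabilities of the possible short cycles through a given port sum to at most

$$\sum_{t=1}^{k}\Delta(2N\Delta)^{t-1}(N-k)^{-t}\le C/N,$$

where $C$ depends only on $k$.

Apply Fact 3 with $x_E=2\Pr[E]$. The values $x_{E'}$ of the events sharing a port with $E$ sum to at most $4kC/N\le1/2$, so the hypothesis holds. All the values together sum to at most $4C$. Hence there is no short cycle with probability at least $e^{-8C}$.

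*Step 2: Expansion.* Order the ports cyclically along a closed walk around a spanning tree of $J$. If $d_J(X)<k$, the walk crosses the boundary of $X$ fewer than $2k$ times. So such sets $X$ determine only $O(N^{2k})$ different sets of ports.

Let $P$ be one of these port sets, with $M\le|P|\le N$, and let it have $\alpha$ left and $\alpha'$ right ports. Suppose that fewer than $k$ matched pairs leave $P$. Then $|\alpha-\alpha'|<k$, which gives $\alpha-k\ge8k$ and $\alpha'\le3N/4$. Also, some $\alpha-k$ left ports of $P$ are matched inside $P$. The probability of this is at most

$$N^k(\alpha'/N)^{\alpha-k}.$$

This is at most $N^{-3k}$ if $\alpha'\le\sqrt N$, and at most $N^k(3/4)^{\sqrt N-2k}$ otherwise. By the union bound, with probability $1-o(1)$ at least $k$ pairs leave every such $P$. Fix a matching that has this property and no short cycle.

*Step 3: Cuts.* Let $X$ separate $x$ from $y$, with $d_{H'}(X)<k$. By Step 2, one side of the cut has fewer than $M$ ports. Say it is $X$, and $x\in X$. Replacing $X$ by the component of $H'[X]$ that contains $x$ does not increase the cut.

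Let $X_0,\dots,X_t$ be the components of $J[X]$, with $x\in X_0$. Since $J$ is connected, $d_J(X_i)\ge1$ for each $i$, so $t+1<k$. Any two ports in the same $X_i$ are close. As there is no short cycle, the new links inside $X$ form a tree on $X_0,\dots,X_t$. In particular, there are exactly $t$ of them.

In $\sum_i d_H(X_i)$, the spokes of each such link contribute $a+b$, while the spoke of a link leaving $X$ contributes at most $c$. For $i\ge1$ the set $X_i$ contains a port, so $d_H(X_i)\ge a+b$. Therefore

$$d_{H'}(X)\ \ge\ \sum_{i=0}^{t}d_H(X_i)-t(a+b)\ \ge\ d_H(X_0)\ \ge\ \lambda_H(x,y).\qquad∎$$

**Corollary 2.** *Every feasible blueprint yields a resistant design with the same cost and the same number of links of each strength.*

*Proof.* Replace each small hub by its link, and then split off the large hubs one at a time. The backbone keeps $H-s$ connected. Feasibility gives $\lambda(x,s)\ge\min\{\lambda(x,\rho),\lambda(s,\rho)\}\ge a+b$ for every spoke end $x$ of $s$. Proposition 2 preserves the requirements of the nodes and of the remaining hubs. ∎

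### C. Computing an Optimal Blueprint

Fix a set $B$ of at most $\beta$ hubs, together with their sorts and weights and whether each is small or large. The sizes of the large hubs, the positions of the spokes and the backbone remain to be chosen.

#### 1) Tokens

A *token* $h$ sits at a node $x_h$ and has two tables $g_h,\ell_h:2^B\times\{0,1\}\to\{0,\dots,2k\}$. Write $[\cdot]$ for the indicator of a condition. For a network $J$ carrying tokens, a node set $X$ and a set $A\subseteq B$, put

$$E_A(X)=d_J(X)+\sum_h g_h(A,[x_h\in X]).$$

The token $h$ is *satisfied* if $E_A(X)\ge\ell_h(A,[x_h\in X])$ for all $A$ and $X$. This can be tested by minimum cut computations, and adding further tokens cannot destroy it. A placement of tokens is *valid* if all its tokens are satisfied.

We encode a blueprint on $J=G[U]+T$ as follows.

- Every node $v$ gets a token with $g(A,i)=k\,i\,[v=\rho]$ and $\ell(A,i)=r(v)\,i$.
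- A spoke of strength $z$ of a hub $s$ of level $l$ becomes a token at its end, with $g(A,i)=z\,|i-[s\in A]|$ and $\ell(A,i)=l\max\{i,[s\in A]\}$.

If $\rho\in X$, then $E_A(X)\ge k$. Otherwise $E_A(X)$ is the cut value of $X\cup A$ in the blueprint. So the blueprint is feasible exactly when this placement is valid.

#### 2) Removing the backbone

We use min-sum message passing to treat the components of $G$ separately. Let $uv\in T$ have strength $c$, with $u$ on the side of the root. A *label* for this link consists of its sort and two tables $\varphi_u,\varphi_v:2^B\times\{0,1\}\to\{0,\dots,k\}$. Replace the link by a *socket* token at $u$, with

$$g(A,i)=\min_{j\in\{0,1\}}\{\varphi_v(A,j)+c\,|i-j|\},\qquad \ell(A,i)=g(A,i)+\varphi_u(A,i),$$

and a *plug* token at $v$, defined in the same way with $u$ and $v$ exchanged. Each component $K$ of $G[U]$ now carries its own placement. Denote its function by $E^K_A$.

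**Proposition 3.** *A blueprint is feasible if and only if its backbone can be labelled so that the placement on every component of $G[U]$ is valid.*

*Proof.* Fix $A$ and omit it from the notation. Deleting $uv\in T$ splits $J$ into two sides. Let $E^u$ be the function of the side containing $u$, with its node and spoke tokens. Let $\Phi_u(i)$ be the minimum of $E^u(X)$ subject to $[u\in X]=i$.

Suppose that the blueprint is feasible, and take $\varphi_u=\min\{k,\Phi_u\}$ at both ends of every backbone link. Given $X\subseteq K$, extend it optimally across each backbone link $uv$ with $u\in K$. That link and the side beyond it contribute $\min_j\{\Phi_v(j)+c\,|[u\in X]-j|\}$. Truncated at $k$, this is exactly the contribution of the token that replaces the link.

Thus $E^K(X)$ agrees, after truncation at $k$, with the value of the best extension of $X$. So the node and spoke tokens are satisfied. The same argument with one link $uv$ omitted gives

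$$E^K(X)-g([u\in X])\ge\varphi_u([u\in X]),\tag{1}$$

where $g$ belongs to the token that replaces $uv$ at $u$. This says that the token is satisfied.

Conversely, suppose that all components are valid for some labels. We show that $E^u(X)\ge\varphi_u([u\in X])$ by induction on the size of the side. Let $K$ be the component of $u$. By induction, every other backbone link at $K$, together with the side beyond it, contributes at least as much as the token that replaces it. So the claim follows from (1).

Applying the claim to all backbone links at a component $K$ gives $E(X)\ge E^K(X\cap K)$ for every $X\subseteq U$. Hence the node and spoke tokens are satisfied in $J$. ∎

The backbone can be recovered from counts. The next statement is a form of the known description of Parikh images of context-free grammars [20].

**Proposition 4.** *Suppose that the root component has no plug, that every other chosen component has exactly one, and that each label has as many plugs as sockets. Then plugs can be matched to sockets of the same label so as to form a tree on the components if and only if the following holds. The labels in use can be ordered so that each has a socket in the root component or in a component whose plug has an earlier label.*

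*Proof.* Given a tree, order the labels by the least depth at which they occur.

Conversely, reserve for each label one socket as in the condition, and consider the last label. A component whose plug has this label holds no reserved socket.

If the label has at least two plugs, take an unreserved socket of this label and join it to one of these plugs that lies in a different component. If the label has one plug, join it to the reserved socket. In both cases, merge the two components. The hypotheses persist, so induction completes the proof. ∎

#### 3) A single component

Let $K$ be a connected network with a Gomory–Hu tree (Fact 4). The *parts at a node $t$* are $\{t\}$ and the components of the tree after $t$ is deleted. For a placement $S$, let $S_Z$ denote its tokens in $Z$.

We show that the parts interact through only boundedly many tokens. The branching in the proof is borrowed from the enumeration of important cuts [16].

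**Proposition 5.** *There is $\omega=\omega(k,|B|)$ with the following property. For every valid placement $S$ on $K$ and every node $t$, there is $W\subseteq S$ with $|W|\le\omega$ such that, for every part $Z$ at $t$, each token of $S_Z$ is satisfied when only the tokens of $S_Z\cup W$ are present.*

*Proof.* Complementing $X$ and exchanging the arguments 0 and 1 in all tables leaves the conditions unchanged. By doing the construction for both versions, we need only check each token $h$ on sets $X$ that contain $x_h$. We also fix $A$, and we fix whether $t\in X$. This gives $2^{|B|+2}$ cases, and $W$ will be the union of the sets built for them.

Add a source $\sigma$ and a sink $\theta$. For each token $h$, add an arc $x_h\to\theta$ of capacity $g_h(A,1)$ and an arc $\sigma\to x_h$ of capacity $g_h(A,0)$. Enforce the side of $t$ by an infinite arc $\sigma\to t$ or $t\to\theta$. Let $e(X)$ be the capacity leaving $X+\sigma$. It is submodular, and it equals $E_A(X)$ when $t$ is on the prescribed side. Put $p=2k$ and $f(Q)=\min\{e(Y):Q\subseteq Y\}$.

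To *process* a set $Q$, do the following.

1. Take $\min\{p,f(Q)\}$ unit paths that form a flow from $Q+\sigma$ to $\theta$. Put into $W$ the tokens whose arcs they use. There are at most two for each path.
2. If $f(Q)<p$, let $Y$ be the largest set attaining $f(Q)$. Process $Y+y$ for every node $y\ne\theta$ that is the head of a link or arc of positive capacity leaving $Y+\sigma$.

Start with $Q=\emptyset$. Each call makes fewer than $p$ further calls, and $f$ strictly increases in each of them because $Y$ is largest. So $|W|$ is bounded. In step 2 the flow is maximum, so every token that contributes to $e(Y)$ lies in $W$.

Fix a part $Z$, and let $e'$ be the cut function with only the tokens of $S_Z\cup W$. Let $h\in S_Z$ and $x_h\in X$. Since $\ell_h\le p$, we may assume $e'(X)<p$. It suffices to find a set $X^*\ni x_h$ with $e(X^*)\le e'(X)$, because $S$ is valid.

Suppose that a processed set $Q$ lies in $X$, as $\emptyset$ does. Its flow uses only tokens of $W$. Hence $f(Q)\le e'(X)<p$ and

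$$e'(X\cap Y)\ge f(Q)=e(Y)\ge e'(Y).$$

By submodularity, replacing $X$ by $X\cup Y$ does not increase $e'$. If the new $X$ contains one of the heads $y$, repeat the argument with $Q=Y+y$.

We end with $X=Y\cup X'$, where $X'=X\setminus Y$ contains none of these heads. Thus no link joins $Y$ to $X'$, and every token in $X'$ has $g(A,0)=0$. Also $t\notin X'$, since $X$ and $Y$ both have $t$ on the prescribed side.

Put $X^*=Y\cup(X'\cap Z)$, which contains $x_h$. We claim that $d_K(X'\cap Z)\le d_K(X')$. This is trivial for $Z=\{t\}$. Otherwise $Z$ is a minimum cut separating some node from $t$. The set $X'\cup Z$ separates the same pair, so $d_K(X'\cup Z)\ge d_K(Z)$, and the claim follows by submodularity. Hence $d_K(X^*)\le d_K(X)$.

Tokens in $Z$ contribute equally to $e(X^*)$ and $e'(X)$. A token outside $Z$ that contributes to $e(X^*)$ also contributes to $e(Y)$. It therefore lies in $W$ and not in $X'$, so it contributes the same amount to $e'(X)$. Thus $e(X^*)\le e'(X)$. ∎

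A *count vector* records the number of tokens of each kind.

**Proposition 6.** *Let $k$, $|B|$ and the number of token kinds be constant. Suppose that every node of $K$ has an explicit list of permitted multisets of tokens, with prices and polynomially bounded counts. Then a cheapest valid placement for every attainable count vector can be found in polynomial time.*

*Proof.* Root the Gomory–Hu tree, and let $Z_t$ be the subtree below and including $t$. Working upward, we construct a list $\mathcal L_t$ of placements on $Z_t$ with the following property:

(∗) In any valid placement on $K$, the restriction to $Z_t$ can be replaced by a member of $\mathcal L_t$ that has the same count vector and no greater price, so that the placement stays valid.

Let $W$ be any collection of at most $\omega$ tokens at specified nodes. There are polynomially many choices. Call a placement $P$ on a part $Z$ *$W$-safe* if it contains $W_Z$, and its tokens are satisfied by $P$ together with the tokens of $W$ outside $Z$.

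For each $W$ and each count vector $\nu$, choose a $W$-safe option at $t$ and a $W$-safe member of $\mathcal L_{t'}$ for every child $t'$, with total count $\nu$ and least total price. This is a knapsack computation over polynomially many count vectors. If such a choice exists, put the combined placement into $\mathcal L_t$. The list has polynomial size, with a bound independent of $t$.

To verify (∗), take a valid placement. Replace its restrictions to the subtrees of the children by list members, one at a time. Apply Proposition 5 to the result, obtaining $W$. Every part at $t$ is then $W$-safe, including the part outside $Z_t$.

Now substitute the member of $\mathcal L_t$ constructed for this $W$ and the same count vector. The price does not increase. All parts are still $W$-safe, so all of $W$ is present and every token is satisfied.

At the root of the tree, discard the invalid members of the list and return the cheapest remaining one for each count vector. ∎

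### D. Optimal Strategy and Construction

**Theorem 1.** *Fix $k$ and $q$. For every instance of the problem in Section II, in which parallel links are allowed, a deterministic polynomial-time algorithm finds a cheapest resistant design within the given upper bounds, or reports that none of finite cost exists.*

*Proof.* For any $p\le kn$, we first compute the least cost of a resistant design with at most $p$ links. By Corollaries 1 and 2, this equals the least cost of a feasible blueprint with at most $\beta$ hubs that obeys the same bounds.

Try each of the constantly many choices of $B$. The number of token kinds, including all plugs and sockets, is then constant. An option at a node $v$ consists of its node token and at most $kn$ tokens of each spoke, plug or socket kind that fits the type of $v$. Its price is given by $w_v$.

Apply Proposition 6 to every component of $G$. Keep only the placements with no plug in the root component, and with exactly one plug in any other. A non-root component whose nodes all have level 0 may instead be left out of $U$, at the cost $\sum_v w_v(0)$ over its nodes.

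Scan the components by dynamic programming. A state records the total count vector. It also records the set of pairs $(\gamma',\gamma)$ such that a socket of label $\gamma$ has occurred in a component with plug label $\gamma'$, where a special symbol stands for the root component. There are polynomially many states. Accept a final state if:

- every small hub has one left and one right spoke;
- every large hub has equally many left and right spokes, at least $N_0$ of each;
- plugs and sockets balance for each label, and the order in Proposition 4 exists;
- the numbers of links obey $p$ and the given upper bounds.

The link prices are determined by the count vector, and we add them at the end. By Propositions 3 and 4, every accepted solution gives a feasible blueprint of the same cost. Conversely, every feasible blueprint with hub set $B$ that obeys the bounds leads to an accepted state of no greater cost. So the optimum has been computed.

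To construct a design, start with $p=kn$. If $G$ is not yet resistant, try each possible new link. Move it into $G$, pay its price, shift the cost functions of its ends, and reduce $p$ and the relevant upper bound by one. Any link of an optimal design leaves the total optimum unchanged. Keep a link with this property and repeat. There are at most $kn$ rounds. ∎

The following consequence gives the exact value of the quantity that [1] bounds from below, now for any existing network.

**Corollary 3.** *Fix $k$ and allow parallel links. For any existing network, any levels at most $k$, and any budget of protected links, the least number of non-protected links in a resistant design can be computed in polynomial time.*

*Proof.* Use price 1 for strength 1, price 0 and the given budget for strength $k$, and infinite prices for the other strengths. (If all levels are at most 1, take $k=2$.) ∎

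## IV. Case Studies

### A. Upgrading a Battlefield Network

Let $km$ soldiers each have one non-protected link to a command node, and let all nodes have level $k\ge2$. Protected links cost $c_P$ and non-protected links cost $c_{NP}$, where $0<c_P<kc_{NP}/2$.

Consider a component of the protected links that has $j$ soldiers and does not contain the command node. It needs at least $\max\{k-j,0\}$ new non-protected link ends. Charging half a link to each end, its cost is at least

$$(j-1)c_P+\max\{k-j,0\}\,c_{NP}/2\ \ge\ j(1-1/k)\,c_P,$$

with equality only for $j=k$. Soldiers in the component of the command node cost at least $c_P$ each.

Hence the optimal designs consist of $m$ disjoint protected trees, each spanning $k$ soldiers. In the three regimes of [1], the protected links form at most one tree. Here even the simplest existing network forces arbitrarily many.

### B. Limits of Efficient Design

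**Proposition 7.** *The problem is NP-hard in each of the following cases:*

*(i) $k$ is part of the input, even with one layer, one type, no node costs, and only protected and non-protected links;*

*(ii) $q$ is part of the input, even for $k=2$;*

*(iii) the levels are replaced by arbitrary pairwise requirements, even for $k=q=1$ when port limits are allowed.*

*Proof.* For (i) and (iii) we use 3-Partition, which is strongly NP-hard [21]. It gives integers $y_1,\dots,y_{3m}$ strictly between $Y/4$ and $Y/2$, with sum $mY$, and asks for a partition into $m$ groups of sum $Y$. By scaling, we may assume $y_i\ge3$.

(i) Join node $i$ to the root by $y_i$ non-protected links. Give all nodes level $k=Y$, and give both kinds of link price 1. We may assume that all new links are protected. The design is then resistant exactly when every protected component that avoids the root has weight at least $Y$. There are at most $m$ such components, so $2m$ links suffice exactly when the partition exists.

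(ii) This is the reduction of [22]. Given a graph on $n\ge3$ nodes, let $G$ be empty, let all levels be 2, and give each node its own type. Offer links of strength 1 and price 1 along the edges of the graph only. A resistant design of cost $n$ is a Hamiltonian cycle.

(iii) For each $i$, create $y_i$ nodes with one port each, and require them to be connected to one another. Add $m$ relays with $Y$ ports each and no requirement. Every group must lie in a component that contains a relay. A component with $j\ge1$ relays holds at most $jY-2(j-1)$ one-port nodes. All $mY$ such nodes therefore fit only if each relay serves whole groups of total size $Y$. Conversely, a partition gives such a design. ∎

## V. Conclusion

For bounded security levels and a bounded number of device types, and with parallel links allowed, we have shown that any existing multi-layer network can be upgraded optimally in polynomial time using protected and non-protected links. The main structural fact is that, apart from a spanning tree and boundedly many links, the new links can be grouped into boundedly many hubs. Within a hub, only the positions of the link ends need to be optimized.

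The exponent of the running time involves Ramsey numbers, so Theorem 1 is a complexity classification and not a practical method. Three questions remain open. Can the running time be reduced to $f(k,q)\,n^{O(1)}$? Does the theorem hold when parallel links are forbidden? Does it extend to bounded pairwise requirements when there are no node costs?

## References

[1] J. Chen, C. Touati, and Q. Zhu, "Optimal secure multi-layer IoT network design," arXiv:1707.07046.

[2] M. Dziubiński and S. Goyal, "Network design and defence," *Games Econ. Behav.*, vol. 79, 2013.

[3] C. Bravard, L. Charroin, and C. Touati, "Optimal design and defense of networks under link attacks," *J. Math. Econ.*, vol. 68, 2017.

[4] F. Harary, "The maximum connectivity of a graph," *Proc. Natl. Acad. Sci. USA*, vol. 48, 1962.

[5] T. Watanabe and A. Nakamura, "Edge-connectivity augmentation problems," *J. Comput. Syst. Sci.*, vol. 35, 1987.

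[6] A. Frank, "Augmenting graphs to meet edge-connectivity requirements," *SIAM J. Discrete Math.*, vol. 5, 1992.

[7] W. Mader, "A reduction method for edge-connectivity in graphs," *Ann. Discrete Math.*, vol. 3, 1978.

[8] J. Bang-Jensen, H. N. Gabow, T. Jordán, and Z. Szigeti, "Edge-connectivity augmentation with partition constraints," *SIAM J. Discrete Math.*, vol. 12, 1999.

[9] J. Bang-Jensen and T. Jordán, "Edge-connectivity augmentation preserving simplicity," *SIAM J. Discrete Math.*, vol. 11, 1998.

[10] G. Kortsarz and Z. Nutov, "A note on two source location problems," *J. Discrete Algorithms*, vol. 6, 2008.

[11] D. Adjiashvili, F. Hommelsheim, and M. Mühlenthaler, "Flexible graph connectivity," *Math. Program.*, vol. 192, 2022.

[12] I. Bansal, J. Cheriyan, S. Khanna, and M. Simmons, "Improved approximation algorithms for capacitated network design and flexible graph connectivity," in *Proc. ICALP*, 2025.

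[13] K. Chandrasekaran, R. Jiang, and K. Kalathur, "Multi-tier flexible graph connectivity," arXiv:2608.28313.

[14] T. Korhonen and M. Thorup, "Connectivity augmentation is fixed-parameter tractable," arXiv:2605.11757.

[15] J. Bang-Jensen, A. Frank, and B. Jackson, "Preserving and increasing local edge-connectivity in mixed graphs," *SIAM J. Discrete Math.*, vol. 8, 1995.

[16] D. Marx, "Parameterized graph separation problems," *Theor. Comput. Sci.*, vol. 351, 2006.

[17] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015.

[18] L. Lu and L. Székely, "Using Lovász Local Lemma in the space of random injections," *Electron. J. Combin.*, vol. 14, R63, 2007.

[19] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *J. SIAM*, vol. 9, 1961.

[20] J. Esparza, "Petri nets, commutative context-free grammars, and basic parallel processes," *Fund. Inform.*, vol. 31, 1997.

[21] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

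[22] K. P. Eswaran and R. E. Tarjan, "Augmentation problems," *SIAM J. Comput.*, vol. 5, 1976.
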